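# Inference With Compressive Measurements Is Cheaper Than Recovery, but Barely

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stable recovery of all $K$-sparse signals of length $N$ takes on the order of $KL$ linear measurements, where $L=\ln(N/K)$. Compressive signal processing suggests that inference should cost less. We test this on an elementary task: detecting one coefficient in the presence of an arbitrary $K$-sparse interferer, whose support is revealed after acquisition. For $N$ polynomial in $K$, existing arguments place the cost of a deterministic guarantee anywhere between order $K$ and order $KL$. We prove that it is $KL/(\ln L)^{\Theta(1)}$. On the one hand, $O(KL/\ln L)$ measurements allow every interferer to be canceled with vanishing loss. This is too few for stable recovery with any matrix, and too few for cancellation with a Gaussian matrix. On the other hand, every matrix needs $\Omega(KL/\ln^4L)$ rows. The same bounds hold for detection in Gaussian noise and for deterministic coefficient estimation with a tail guarantee.**

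***Index Terms*—Compressive sensing, compressive signal processing, deterministic guarantees, estimation, interference cancellation, lower bounds, near–far resistance, signal detection.**

## I. Introduction

### A. From Recovery to Inference

The cost of sparse recovery is well understood. Write

$$L=\ln(N/K).$$

A random matrix with $O(KL)$ rows has the restricted isometry property (RIP) of order $K$, which permits stable recovery. No matrix does better by more than a constant factor [2], [3].

Davenport, Boufounos, Wakin, and Baraniuk [1] proposed solving detection, estimation, and filtering problems directly from the measurements. They asked for a matrix chosen before the task is known, and for guarantees that hold for a whole signal class. In particular, they showed that a $K$-sparse interferer can be canceled without being recovered, and argued that this saves measurements.

For one interference support fixed in advance, cancellation costs only $K$ extra measurements. If the same matrix must serve for every support, however, their analysis calls for the RIP of order greater than $K$, and hence for order $KL$ rows. This leaves a basic question open. Does the factor $L$ belong to recovery, or must deterministic inference pay it too?

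### B. Relevance

Let $\phi_1,\dots,\phi_N$ be the columns of an $M\times N$ matrix $\Phi$, and let $V_J=\mathrm{span}\{\phi_i:i\in J\}$. For $0<\gamma\le1$, we call $\Phi$ *$(K,\gamma)$-separated* if its columns have norm at most 1 and

$$\mathrm{dist}(\phi_j,V_J)\ge\gamma\qquad\text{whenever } |J|\le K,\ j\notin J. \tag{1}$$

This says that a target survives the cancellation of any $K$ interferers. Let $M^*$ be the least number of rows of such a matrix. Our main result is that, for fixed $\gamma<1$, fixed $r$, $N\le K^r$, and $L$ large,

$$c\,\frac{KL}{\ln^4L}\ \le\ M^*\ \le\ C\,\frac{KL}{\ln L}, \tag{2}$$

where $c>0$ depends only on $r$ and $\gamma$, and $C$ is absolute.

The upper bound separates inference from recovery by an unbounded factor. The lower bound, which is our main contribution, shows that this factor is at most a power of $\ln\ln(N/K)$. It assumes nothing about the coherence, randomness, or conditioning of $\Phi$.

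The usual explanation for the cost $KL$ is that a decoder must identify one of $\binom NK$ supports. That explanation does not apply here, because the decoder is given the support and outputs one bit.

### C. Applications

Condition (1) arises in several settings.

1) *Multiuser detection.* For unit-norm signatures, $\mathrm{dist}^2(\phi_j,V_J)$ is the near–far resistance of user $j$ [4]. Thus (2) gives the signature length needed for $N$ users when any $K$ of them may interfere with arbitrary power.

2) *Data streams.* Nelson, Nguyễn, and Woodruff [5] showed that $O(K\ln N)$ fixed measurements determine each coefficient of every $x$ to within $O(\|x-x_K\|_1/\sqrt K)$, where $x_K$ is a best $K$-term approximation. For $N$ polynomial in $K$, their lower bounds are of order $K$. We show that the answer obeys (2).

3) *Dimensionality reduction.* Magen [6] showed that $O(K\ln N)$ dimensions suffice to preserve, among $N$ points, the distance from each point to the affine hull of any $K$ others. For normalized volumes, $O(K+\ln N)$ dimensions suffice [7]. Our lower bound rules out a similar improvement for distances, even with nonlinear maps.

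### D. Related Work

Chang and Wu [8] sharpened the isometry constant in the cancellation theorem of [1]. Compressive demodulation and detection with interference are studied in [9] and [10]. To our knowledge, the best previous lower bound for (1) is the packing bound used for superimposed codes [11], [12] and in [5]. It has order $KL/\ln K$, which is only $O(K)$ in our regime.

Our construction stacks an incoherent matrix on a random one. This idea appears in [5], where the random block has the RIP. The new observation is that the random block may be badly conditioned, and can therefore be smaller than any RIP matrix.

Our lower bound uses several familiar tools. These are a log-determinant normalization in the spirit of [13] and [14], Maurey's sampling argument [15], the second-moment formula for Gaussian mixtures [16], and derivative bounds for polynomials as used in [17]. We apply them to a function that measures the cost of sparse approximation.

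### E. Organization

Section II gives background and two lemmas about arbitrary collections of vectors. Section III proves (2). Sections IV and V treat detection and estimation, and Section VI concludes.

## II. Compressive Measurements and Separation

### A. Deterministic Guarantees

Suppose that $y=\Phi x+e$ with $\|e\|\le\gamma/2$. Suppose also that $x$ is supported on a known set $J\cup\{j\}$, and that we must decide whether $x_j=0$ or $x_j=1$. If $\mathrm{dist}(\phi_j,V_J)<\gamma$, then some $y$ is consistent with both answers. Hence (1) is necessary for every deterministic guarantee that includes these decisions. Examples are support identification and classification by the value of one coefficient. For a sparsity basis $\Psi$, one replaces $\Phi$ by $\Phi\Psi$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\Pi_F$ is the orthogonal projection onto $F$, and $D(\cdot\|\cdot)$ is relative entropy. From now on, $c$ and $C$ denote positive absolute constants.

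### B. Reweighting the Columns

The columns of an arbitrary matrix may cluster near subspaces of small dimension. We first remove this behavior by reweighting the columns and changing coordinates.

*Lemma 1:* Let $\phi_1,\dots,\phi_N\in\mathbb R^M$ have norm at most 1. Fix $L>0$ and $R\ge10$, and set

$$\tau=\frac1{MR},\qquad \Lambda=\frac{L}{8\ln(1+R)}.$$

There is a distribution $\nu$ on the indices such that, with

$$\Sigma=\sum_i\nu_i\phi_i\phi_i^T,\qquad \Gamma=\Sigma+\tau I,\qquad \xi_i=(M\Gamma)^{-1/2}\phi_i,$$

the following hold, where $\xi=\xi_i$ for $i$ drawn from $\nu$.

(a) $\nu_i\le e^{L/2}/N$ for all $i$.

(b) $\|\xi\|^2\le R$ and $\mathbb E\,\xi\xi^T\preceq I/M$. In particular, $\mathbb E\|\xi\|^2\le1$.

(c) For every subspace $F$,

$$\mathbb E\exp\big(\Lambda\|\Pi_F\xi\|^2\big)\le\exp(2\Lambda\dim F/M).$$

*Proof:* Let $u$ be the uniform distribution, and write $\Sigma_{\nu'}=\sum_i\nu'_i\phi_i\phi_i^T$. Let $\nu$ minimize

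$$\mathcal G(\nu')=D(\nu'\|u)+\frac{2\Lambda}M\ln\det(I+\Sigma_{\nu'}/\tau).$$

The log-determinant lies between $0$ and $M\ln(1+R)$. Hence $D(\nu\|u)\le\mathcal G(u)\le L/4$. Part (b) follows from $\Gamma\succeq\tau I$ and $\Gamma\succeq\Sigma$.

The minimizer has full support, since $x\ln x$ has slope $-\infty$ at zero. Stationarity therefore gives a constant $\beta$ with

$$\ln(N\nu_i)=\beta-2\Lambda\|\xi_i\|^2. \tag{3}$$

Averaging over $\nu$ yields $\beta\le L/4+2\Lambda\le L/2$, which proves (a).

For any $\nu'$, let $A=\Gamma^{-1/2}(\Sigma_{\nu'}+\tau I)\Gamma^{-1/2}$. By (3),

$$0\le\mathcal G(\nu')-\mathcal G(\nu)=D(\nu'\|\nu)-\frac{2\Lambda}M\big[\mathrm{tr}(A-I)-\ln\det A\big].$$

We have $x-1-\ln x\ge\max\{0,x/2-1\}$ for $x>0$. Let $m=\dim F$. The $m$ largest eigenvalues of $A$ sum to at least $\mathrm{tr}(\Pi_FA)\ge M\,\mathbb E_{\nu'}\|\Pi_F\xi\|^2$. Thus

$$\Lambda\,\mathbb E_{\nu'}\|\Pi_F\xi\|^2-D(\nu'\|\nu)\le2\Lambda m/M.$$

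Taking $\nu'_i$ proportional to $\nu_i\exp(\Lambda\|\Pi_F\xi_i\|^2)$ gives (c). ■

### C. Correlations Between Columns

We next show that large correlations between reweighted columns are rare. Applying (c) to the span of one typical column bounds the probability of correlation $\rho$ with an exponent of order $\Lambda\rho^2$. We need the larger exponent $\Lambda\rho$, which requires a better choice of subspace.

*Lemma 2:* Suppose that a finitely supported random vector $\xi\in\mathbb R^M$ satisfies (b) and (c), with $R\ge10$ and $1\le\Lambda\le\min\{R,\ln M\}$. Let $\zeta=\langle\xi,\xi'\rangle$, where $\xi'$ is an independent copy. Put $\kappa=10^{-4}$ and $\lambda=\kappa\Lambda/2$. Then

$$\mathbb E\big[\zeta^2e^{\lambda|\zeta|}\big]\le R^2/M. \tag{4}$$

*Proof:* Let $\rho_0=\ln R/(\kappa\Lambda)$. We will prove that

$$\Pr(|\zeta|\ge\rho)\le e^{-\kappa\Lambda\rho}/M\qquad\text{for all }\rho\ge\rho_0. \tag{5}$$

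This suffices. Since $\mathbb E\zeta^2\le1/M$, the event $|\zeta|<\rho_0$ contributes at most $\sqrt R/M$ to (4). Since $\zeta^2\le R^2$, integrating (5) bounds the remaining contribution by $2R^{3/2}/M$. Finally, $\sqrt R+2R^{3/2}\le R^2$.

Fix $\rho\ge\rho_0$ and set $\epsilon=e^{-\kappa\Lambda\rho}$. Then

$$\epsilon\le1/10,\qquad \Lambda\le R\le1/\epsilon,\qquad \rho\ge\epsilon.$$

Write $\nu$ for the law of $\xi$. By (b), each $x$ in its support satisfies

$$\nu\{z:|\langle x,z\rangle|\ge\eta\}\le\frac1{\epsilon\eta^2M}\qquad(\eta>0). \tag{6}$$

Call $x$ and $z$ *neighbors* if $|\langle x,z\rangle|\ge\rho$. By (6), the neighbors of any point have mass at most $\epsilon^{-3}/M$.

Markov's inequality, applied to $\exp(\Lambda\|\Pi_F\xi\|^2)-1$, and (c) give

$$\Pr(\|\Pi_F\xi\|^2\ge\theta)\le\frac{8\Lambda\dim F}M\,e^{-\Lambda\theta}\qquad\text{if }\dim F\le\frac M{2\Lambda}\text{ and }\Lambda\theta\ge1. \tag{7}$$

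Suppose first that $\rho\ge4$. By (c) with $F=\mathbb R^M$, the points with $\|x\|^2\ge\rho$ have mass at most $e^{-\Lambda\rho/2}$. If $\|x\|^2<\rho$, then every neighbor of $x$ has energy at least $\rho$ in the span of $x$. By (7),

$$M\Pr(|\zeta|\ge\rho)\le\epsilon^{-3}e^{-\Lambda\rho/2}+8\Lambda e^{-\Lambda\rho}\le\epsilon.$$

Now let $\rho<4$. By induction on the least $n$ with $24^n\rho\ge4$, we may assume (5) at $24\rho$. Suppose that (5) fails at $\rho$. We construct a subspace that violates (7).

*Step 1: Many paths have correlated endpoints.* Let $\chi(x,y)$ be the sign of $\langle x,y\rangle$ if $x$ and $y$ are neighbors, and zero otherwise. Let $x,y,z$ be independent with law $\nu$, and put $w(y)=\mathbb E_x[\chi(x,y)x]$. Then $\mathbb E\langle w(y),y\rangle\ge\rho\epsilon/M\ge\epsilon^2/M$. Since $\mathbb E\|y\|^2\le1$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[\chi(x,y)\chi(z,y)\langle x,z\rangle\big]=\mathbb E\|w(y)\|^2\ge\epsilon^4/M^2. \tag{8}$$

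Call $(x,y,z)$ a *path* if $y$ is a neighbor of both $x$ and $z$. Paths have total mass at most $\epsilon^{-6}/M^2$. Those with $|\langle x,z\rangle|<\epsilon^{11}$ therefore contribute at most $\epsilon^5/M^2$ to (8).

Call $z$ *crowded* if

$$\nu\{z':|\langle z,z'\rangle|\ge24\rho\}>\epsilon^{11}/M.$$

By the induction hypothesis, crowded points have mass at most $\epsilon^{13}$. Since $|\langle x,z\rangle|\le1/\epsilon$, paths with $z$ crowded contribute at most $\epsilon^6/M^2$ to (8).

Call the remaining paths *good*. Their mass is at least

$$\epsilon(\epsilon^4-\epsilon^5-\epsilon^6)/M^2\ge2\epsilon^6/M^2.$$

Fix an $x$ for which the pairs $(y,z)$ completing a good path have at least this mass. Define

$$Z_y=\{z:(x,y,z)\text{ is good}\},\qquad Y=\{y:\nu(Z_y)\ge\epsilon^9/M\}.$$

The set $Z_y$ is empty unless $y$ is a neighbor of $x$. Hence the pairs with $y\notin Y$ have mass at most $\epsilon^6/M^2$. Since $\nu(Z_y)\le\epsilon^{-3}/M$ for every $y$, we obtain

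$$\nu(Y)\ge\epsilon^9/M. \tag{9}$$

*Step 2: Each $y\in Y$ correlates with a short vector.* For $y\in Y$, let

$$m_y=\mathbb E_z[\chi(z,y)z\mid z\in Z_y].$$

Then $\langle m_y,y\rangle\ge\rho$. No point of $Z_y$ is crowded, so two independent points of $Z_y$ have absolute inner product at least $24\rho$ with probability at most $\epsilon^2$. Hence

$$\|m_y\|^2\le24\rho+\epsilon\le25\rho.$$

*Step 3: These vectors nearly share a small subspace.* Let $W=\{z:|\langle x,z\rangle|\ge\epsilon^{11}\}$ and $T=\mathbb E[\mathbf 1_W(z)zz^T]$. By (6), $\mathrm{tr}\,T\le\epsilon^{-24}/M$. Let $F$ be spanned by the eigenvectors of $T$ with eigenvalue at least $\epsilon^{13}/M$. Because $\rho<4$ and $\Lambda\le\ln M$,

$$\dim F\le\epsilon^{-37}\le M^{148\kappa}\le\frac M{2\ln M}\le\frac M{2\Lambda}.$$

Let $y\in Y$. Since $Z_y\subset W$, every unit vector $v\perp F$ satisfies

$$\langle v,m_y\rangle^2\le v^TTv/\nu(Z_y)\le\epsilon^4.$$

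Consequently $\langle\Pi_Fm_y,y\rangle\ge\rho-\epsilon^{3/2}\ge\rho/2$. With Step 2, this gives $\|\Pi_Fy\|^2\ge\rho/100$.

Finally, apply (7) with $\theta=\rho/100$, for which $e^{-\Lambda\theta}=\epsilon^{100}$. We find $\nu(Y)\le8\Lambda\epsilon^{63}/M\le\epsilon^{61}/M$, contradicting (9). ■

## III. Filtering With Compressive Measurements

### A. Problem Setup and Applications

We observe $y=\Phi(x_S+x_I)$, where $x_S$ is the signal of interest and the interference $x_I$ is supported on a set $J$ with $|J|\le K$. Once $J$ is known, the filter $I-\Pi_{V_J}$ of [1] removes $x_I$ exactly. If $x_S=e_j$, the filtered measurements have norm $\mathrm{dist}(\phi_j,V_J)$. We ask how many rows are needed to keep this norm bounded below for all $J$ and $j$.

### B. Theory

*Theorem 1:* Let $e^3K\le N\le K^r$ and $L=\ln(N/K)$. Every $(K,\gamma)$-separated $M\times N$ matrix satisfies

$$M\ge\frac cr\cdot\frac{KL}{\ln^4(L/\gamma)}. \tag{10}$$

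The proof builds a function $f$ that vanishes at $0$, is large at one column $\phi_j$, and varies little along every other column. We average $f$ over Gaussian noise of increasing variance. Lemma 2 shows that the averaging barely changes the values of $f$. Yet at large variance the averages at $0$ and $\phi_j$ must nearly agree.

*Proof:* Any $K+1$ columns are linearly independent, so $M>K$. Discarding columns until $N\le K^2$ reduces $L$ by a factor of at most $r$. If the new $L$ is below 3, then (10) follows from $M>K$. It therefore suffices to treat $3\le L\le\ln K$ and to prove (10) without the factor $1/r$.

Set $B=L/\gamma$, and suppose that $M<cKL/\ln^4B$. Then $\ln^4B<cL$. For small enough $c$, this implies

$$L\ge100,\qquad M\le KL,\qquad e^{-L/4}\le B^{-4}. \tag{11}$$

Apply Lemma 1 with $R=B^6$. For small enough $c$ we have $\Lambda\ge1$. Also $\Lambda\le L\le\min\{R,\ln M\}$, so Lemma 2 applies. Choose $j$ with $\|\xi_j\|\le1$, and note that $\nu_j\le e^{-L/2}/K$.

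*Step 1: The cost function.* Put $\omega=\gamma/K$ and define

$$\|y\|_*^2=y^T(I+K\Sigma)^{-1}y,\qquad f(y)=\inf_{a:\,a_j=0}\big\{\|y-\Phi a\|_*+\omega\|a\|_0\big\}.$$

Then $f(0)=0$, and $f$ is 1-Lipschitz for $\|\cdot\|_*$. Since $K\Gamma\preceq I+K\Sigma$,

$$\|y\|_*\le\|y\|,\qquad \|\Gamma^{1/2}y\|_*\le\|y\|/\sqrt K. \tag{12}$$

Changing one entry of $a$ shows that

$$|f(y+b\phi_i)-f(y)|\le\omega\qquad\text{for all } y\in\mathbb R^M,\ b\in\mathbb R,\ i\ne j. \tag{13}$$

We claim that

$$f(\phi_j)\ge\gamma/4. \tag{14}$$

Vectors $a$ with $\|a\|_0>K/2$ cost more than $\gamma/2$, so let $\|a\|_0\le K/2$ and $a_j=0$. Put

$$y=\phi_j-\Phi a,\qquad z=(I+K\Sigma)^{-1}y,\qquad h_i=K\langle\phi_i,z\rangle.$$

Then

$$y=z+\sum_i\nu_ih_i\phi_i,\qquad \|y\|_*^2=\|z\|^2+\frac1K\sum_i\nu_ih_i^2.$$

The term $i=j$ of the first sum has norm at most $\sqrt{K\nu_j}\,\|y\|_*\le\|y\|_*$. Approximate the rest of that sum by the empirical mean of $h_i\phi_i\mathbf 1_{i\ne j}$ over $\lfloor K/2\rfloor$ independent draws from $\nu$. The mean squared error is at most $3\|y\|_*^2$.

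Thus $\phi_j$ lies within $(2+\sqrt3)\|y\|_*$ of the span of at most $K$ other columns. By (1), $\|y\|_*\ge\gamma/4$, which proves (14).

*Step 2: Curvature of the smoothed cost.* For $g\sim\mathcal N(0,I_M)$ and $1/B\le t\le B^2$, let

$$f_t(y)=\mathbb Ef(y+t\Gamma^{1/2}g).$$

This function is smooth, is 1-Lipschitz, and satisfies (13). Fix $y$ and $t$, and set

$$v(b)=\frac12\sum_i\nu_i\Big[f_t\Big(y+\frac{tb\phi_i}{\sqrt M}\Big)+f_t\Big(y-\frac{tb\phi_i}{\sqrt M}\Big)\Big]-f_t(y).$$

We use (13) for $i\ne j$ and the Lipschitz bound for $i=j$. Together with (11), they give

$$|v(b)|\le\omega+\nu_jB^2\sqrt\lambda\le2\omega\qquad(b\in\mathbb R,\ |b|\le\sqrt\lambda). \tag{15}$$

Next, let $\varphi(g)=f(y+t\Gamma^{1/2}g)$. By (12) and the Gaussian Poincaré inequality, $\mathrm{Var}\,\varphi(g)\le t^2/K$. Define

$$H_b(g)=\sum_i\nu_i\exp\big(b\langle g,\xi_i\rangle-b^2\|\xi_i\|^2/2\big).$$

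Translating $y$ by $tb\phi_i/\sqrt M$ is the same as translating $g$ by $b\xi_i$. A Gaussian change of measure therefore gives

$$v(b)=\mathbb E\Big[(\varphi-\mathbb E\varphi)\Big(\frac{H_b+H_{-b}}2-1\Big)\Big]. \tag{16}$$

The right side is an entire function of $b$. For complex $b$ and $b'$ we have $\mathbb EH_b=1$ and $\mathbb E[H_b\overline{H_{b'}}]=\mathbb E\exp(b\overline{b'}\zeta)$. Hence the second factor in (16) has mean square modulus $\mathbb E\cosh(|b|^2\zeta)-1$.

Now use the Cauchy–Schwarz inequality, the bound $\cosh x-1\le x^2e^{|x|}$, and (4). Since $\lambda\le L$ and $M>K$,

$$|v(b)|\le\frac t{\sqrt K}\cdot\frac{\lambda R}{\sqrt M}\le B^9\omega\qquad(b\in\mathbb C,\ |b|\le\sqrt\lambda). \tag{17}$$

Let $q$ be the Taylor polynomial of $v$ at zero of degree $d=\lceil9\log_2B\rceil$. By (17) and Cauchy's estimates, $|v-q|\le\omega$ for $|b|\le\sqrt\lambda/2$. By (15), the trigonometric polynomial $q(\frac{\sqrt\lambda}2\sin\theta)$ is bounded by $3\omega$. Bernstein's inequality bounds its second derivative by $3\omega d^2$. Evaluating at $\theta=0$ gives $|v''(0)|\le12\omega d^2/\lambda$, that is,

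$$t^2\,\big|\mathrm{tr}\big(\Sigma\nabla^2f_t(y)\big)\big|\le12\omega d^2M/\lambda. \tag{18}$$

*Step 3: Smoothing changes $f$ little.* We have

$$\partial_tf_t=t\,\mathrm{tr}(\Sigma\nabla^2f_t)+t\tau\,\mathrm{tr}(\nabla^2f_t).$$

By Gaussian integration by parts, the last term has magnitude

$$\tau\,\big|\mathbb E\langle\nabla f(y+t\Gamma^{1/2}g),\Gamma^{-1/2}g\rangle\big|\le\sqrt{M\tau}=B^{-3}.$$

Also $|f_{1/B}-f|\le\sqrt{\mathrm{tr}\,\Gamma}/B\le2/B$. Integrating from $1/B$ to $B^2$ and using (18), we obtain for every $y$

$$|f_{B^2}(y)-f(y)|\le\frac3B+\frac{36\,\omega d^2M\ln B}\lambda. \tag{19}$$

*Step 4: The smoothed function is nearly flat.* Take $t=B^2$, fix any $y$, and let $w=\nabla f_t(y)$. With $\varphi$ as above,

$$\frac t{\sqrt M}\langle w,\phi_i\rangle=\mathbb E\big[\varphi(g)\langle g,\xi_i\rangle\big].$$

For $i\ne j$, let $g'$ be the component of $g$ orthogonal to $\xi_i$. It is independent of $\langle g,\xi_i\rangle$, and $|\varphi(g)-\varphi(g')|\le\omega$ by (13). The expectation above therefore has magnitude at most $\omega\|\xi_i\|$. Since $\|w\|\le1$ and $\mathbb E\|\xi\|^2\le1$,

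$$w^T\Gamma w\le\omega^2M/B^4+\nu_j+\tau.$$

Using $\phi_j^T\Gamma^{-1}\phi_j\le M$ and (11), we get

$$\langle w,\phi_j\rangle^2\le(\omega M)^2/B^4+M\nu_j+B^{-6}\le3/B^2.$$

Integrating along the segment from $0$ to $\phi_j$ gives

$$|f_{B^2}(\phi_j)-f_{B^2}(0)|\le2/B. \tag{20}$$

Finally, combine (14), (20), and (19) at $y=0$ and $y=\phi_j$. After division by $\gamma$,

$$\frac14\le\frac8L+\frac{72\,d^2M\ln B}{K\lambda}. \tag{21}$$

Here $d=O(\ln B)$ and $\lambda=\Omega(L/\ln B)$. Since $L\ge100$, inequality (21) forces $M=\Omega(KL/\ln^4B)$ with an absolute constant. This is a contradiction for small enough $c$. ■

For incoherent tight frames, the same argument loses only one logarithm and needs no upper bound on $N$.

*Proposition 1:* Let $K\ge2$ and $L=\ln(N/K)\ge3$. Suppose that $\Phi$ is $(K,\gamma)$-separated, has unit-norm columns, and satisfies $\Phi\Phi^T=(N/M)I$. If $|\langle\phi_i,\phi_{i'}\rangle|\le(\gamma/L)^5$ for all $i\ne i'$, then $M\ge cKL/\ln(L/\gamma)$.

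*Proof:* If the conclusion fails for small $c$, then (11) holds. Repeat the preceding proof with $\nu$ uniform, $\tau=0$, and $\lambda=L/4$. Then $\Gamma=I/M$ and $\xi_i=\phi_i$.

In (16), subtract the quadratic Taylor term before applying the Cauchy–Schwarz inequality. The second factor then has mean square modulus

$$\mathbb E\big[\cosh(|b|^2\zeta)-1-|b|^4\zeta^2/2\big]\le\frac{\lambda^4B^{-10}}M+\frac{e^\lambda}N\qquad(|b|\le\sqrt\lambda).$$

The two terms account for distinct and equal indices. By (11), it follows that $|v(b)-v''(0)b^2/2|\le\omega$ on this disk. Thus (21) holds with $d=2$ and $\lambda=L/4$, a contradiction. ■

We now show that the logarithm in the denominator of (10) cannot be removed.

*Theorem 2:* Fix an integer $r\ge2$. Let $N\le K^r$, and let $L=\ln(N/K)$ be sufficiently large in terms of $r$. There is an $M\times N$ matrix $\Phi$ with columns of norm at most 1 such that

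$$M\le CKL/\ln L,\qquad \|\Phi\|^2\le CN/M,$$

and the following holds with $\delta=12rL^{-1/8}\sqrt{\ln L}$. For all disjoint sets $J,S$ with $|J|\le K$ and $|S|\le L^{1/4}$, and all $x_S$ supported on $S$,

$$(1-\delta)\|x_S\|^2\le\|(I-\Pi_{V_J})\Phi x_S\|^2\le(1+\delta)\|x_S\|^2. \tag{22}$$

In particular, $\Phi$ is $(K,\sqrt{1-\delta})$-separated.

*Proof:* Let $m=\lceil40KL/\ln L\rceil$, and choose a prime $p\in[m,2m]$. Note that $K\ge e^{L/r}$ is large.

For each polynomial $q$ over $\mathbb F_p$ of degree at most $r$ with $q(0)=0$, take the vector $p^{-1/2}(e^{2\pi\mathrm iq(x)/p})_{x\in\mathbb F_p}$ and its multiple by $\mathrm i$. Viewed in $\mathbb R^{2p}$, these $2p^r$ vectors form a union of orthonormal bases, one for each choice of the nonlinear coefficients.

Weil's theorem bounds the exponential sum of a polynomial of degree $n$, with $1\le n<p$, by $(n-1)\sqrt p$ [18, Theorem 5.38]. Distinct vectors therefore have inner product at most $\mu=r/\sqrt p$ in magnitude. Let $U$ consist of $N$ of them, taken one basis at a time. Then $\|U\|^2\le\lceil N/(2p)\rceil$.

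Let $G$ be an $m\times N$ matrix with independent $\mathcal N(0,1/m)$ entries. By [19, Proposition A.3], the least singular value of a fixed $m\times n$ submatrix, with $2\le n\le m$, is at most $\sigma$ with probability at most

$$\Big(\frac{em\sigma}{m-n+1}\Big)^{m-n+1}.$$

Take $n=2K\le m/2$ and $\sigma=L^{-1/4}/(2e)$. This probability is then at most $e^{-5KL}$, whereas $\binom N{2K}\le e^{4KL}$.

The largest singular value of an $m\times n$ submatrix exceeds $3/2+\sqrt{n/m}$ with probability at most $e^{-m/8}$ [2, Ch. 9]. Since $L^{1/4}\ln N=o(m)$, a union bound lets us fix $G$ with

- $\|a\|\le2eL^{1/4}\|Ga\|$ for all $2K$-sparse $a$;
- $\|G_S\|\le2$ for all $|S|\le L^{1/4}$;
- $\|G\|\le2+\sqrt{N/m}$.

Put $\eta=\delta/6$ and

$$\Phi=\frac1{\sqrt{1+4\eta}}\begin{bmatrix}U\\ \sqrt\eta\,G\end{bmatrix}.$$

This matrix has $M=2p+m\le5m$ rows. Its columns have norm at most 1, and $\|\Phi\|^2\le CN/M$.

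Let $a=x_S+x_I$, with $x_I$ supported on $J$. Each entry of $U_S^TUa-x_S$ has magnitude at most $\mu\|a\|_1$. Therefore

$$\|U_S^TUa-x_S\|\le L^{1/8}\mu\sqrt{2K}\,\|a\|\le\eta\|Ga\|.$$

Also $\|U_S\|^2\le1+|S|\mu\le1+\eta$. By the Cauchy–Schwarz inequality,

$$\|x_S\|^2\le\big(\sqrt{1+\eta}\,\|Ua\|+\eta\|Ga\|\big)^2\le(1+2\eta)(1+4\eta)\|\Phi a\|^2.$$

Minimizing over $x_I$ proves the lower bound in (22). The upper bound follows from $\|\Phi_S\|^2\le(1+5\eta)/(1+4\eta)$. ■

### C. Discussion

Theorems 1 and 2 prove (2). By (22), the filtered matrix has the RIP on the remaining columns, so the cancel-then-recover method of [1] applies to sufficiently sparse signals of interest. It does so with $o(KL)$ measurements, where stable recovery of all interferers is impossible.

Gaussian matrices do not achieve this saving. Suppose that $\Phi$ has independent $\mathcal N(0,1/M)$ entries, and let $J$ index the $K$ other columns most correlated with $\phi_1$. For large $K$ and $L$, with high probability their sum has a component of at least $K\sqrt{L/M}$ along $\phi_1$. Their orthogonal components are independent of the selection, and with high probability sum to a vector of norm at most $\sqrt{2K}$. Hence

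$$\mathrm{dist}^2(\phi_1,V_J)\le\frac{2M}{KL}\|\phi_1\|^2.$$

Theorem 1 also describes typical targets. The columns that stay at distance $\gamma$ from all spans of $K$ others form a separated matrix. So if $L\ge6$ and $M$ is less than half the bound in (10), all but $\sqrt{NK}$ of the columns can be canceled to within $\gamma$ by some interferer.

Finally, Theorem 1 applies to nonlinear embeddings.

*Corollary 1:* Let $e^3K\le N\le K^r$. Suppose that a map $\Psi:\{0,e_1,\dots,e_N\}\to\mathbb R^M$ increases no distance between points. Suppose also that it retains at least a fraction $\gamma$ of the distance from each point to the affine hull of any $K+1$ others. Then (10) holds.

*Proof:* Considering the hulls that contain $0$ shows that the vectors $\Psi(e_i)-\Psi(0)$ are $(K,\gamma)$-separated. ■

## IV. Detection With Compressive Measurements

### A. Problem Setup and Applications

We add interference to the detection model of [1]:

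$$\mathcal H_0:y=\Phi(x_I+n),\qquad \mathcal H_1:y=\Phi(\theta e_j+x_I+n).$$

Here $n\sim\mathcal N(0,\sigma^2I_N)$, the matrix $\Phi$ has full row rank, and $x_I$ is an arbitrary vector supported on $J$. The detector knows $\theta$, $j$, and $J$. Let $P_D(\alpha)$ be the best detection rate that can be guaranteed for all $x_I$, subject to a false alarm rate of at most $\alpha$ for all $x_I$.

Write $\mathrm{SNR}=\theta^2/\sigma^2$, and let $Q$ be the standard Gaussian tail function. We say that $\Phi$ has *efficiency* $\gamma\in(0,1]$ if

$$P_D(\alpha)\ge Q\Big(Q^{-1}(\alpha)-\gamma\sqrt{M/N}\sqrt{\mathrm{SNR}}\Big) \tag{23}$$

for all $|J|\le K$ and $j\notin J$. The value $\gamma=1$ corresponds to the interference-free performance of random measurements found in [1].

### B. Theory

*Corollary 2:* Fix an integer $r\ge2$, and let $N\le K^r$ with $L$ sufficiently large. Efficiency $\gamma$ requires

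$$M\ge\frac cr\cdot\frac{KL}{\ln^4(L/\gamma)}.$$

Conversely, some absolute constant efficiency is attainable with $M\le CKL/\ln L$.

*Proof:* Let $\widetilde\Phi=(\Phi\Phi^T)^{-1/2}\Phi$, which whitens the noise. Let $d_{j,J}$ be the distance from its $j$th column to the span of its columns in $J$. Canceling that span and applying a matched filter achieves the detection rate

$$Q\big(Q^{-1}(\alpha)-d_{j,J}\sqrt{\mathrm{SNR}}\big).$$

The Neyman–Pearson lemma, applied to a closest pair of means under the two hypotheses, shows that this is optimal. Thus (23) is equivalent to $d_{j,J}\ge\gamma\sqrt{M/N}$.

The squared column norms of $\widetilde\Phi$ sum to $M$, so at least half of them are at most $2M/N$. Keep those columns and multiply them by $\sqrt{N/(2M)}$. The result is $(K,\gamma/\sqrt2)$-separated, and Theorem 1 gives the lower bound.

For the converse, use Theorem 2 and $d_{j,J}\ge\mathrm{dist}(\phi_j,V_J)/\|\Phi\|$. The matrix constructed there has full row rank almost surely. ■

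## V. Estimation With Compressive Measurements

### A. Problem Setup and Applications

We now remove the noise and allow arbitrary signals. We seek a matrix $\Phi$ and a possibly nonlinear decoder $\Delta$ such that

$$\|\Delta(\Phi x)-x\|_\infty\le A\,\frac{\|x-x_K\|_1}{\sqrt K}\qquad\text{for all }x\in\mathbb R^N. \tag{24}$$

This is the point-query guarantee of [5]. With the Euclidean norm on the left, it is the standard recovery guarantee, which takes $\Theta(KL)$ measurements for a sufficiently large constant $A$ [2]. No normalization of $\Phi$ is imposed in this section.

### B. Theory

*Corollary 3:* Fix an integer $r\ge2$, and let $N\le K^r$ with $L$ sufficiently large. For $A\ge1$, guarantee (24) requires

$$M\ge\frac cr\cdot\frac{KL}{\ln^4(AL)}.$$

Conversely, (24) is attainable with $A=3$ and $M\le CKL/\ln L$.

*Proof:* We use the standard passage between decoders and null spaces [20]. For the lower bound, we may assume that $\Phi$ has orthonormal rows and that $M\le KL$. Since (24) forces $\Delta(0)=0$, every $h\in\ker\Phi$ satisfies $\|h\|_\infty\le A\|h-h_K\|_1/\sqrt K$.

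Let $a$ be $K$-sparse and put $z=\Phi^T\Phi a$. Then $h=a-z$ lies in $\ker\Phi$, and $\|z\|=\|\Phi a\|$. Also $\|h-h_K\|_1\le\|z\|_1\le\sqrt N\|z\|$. Hence

$$\|a\|_\infty\le\big(1+A\sqrt{N/K}\big)\|\Phi a\|.$$

Select and rescale half of the columns as in Corollary 2. The resulting matrix is $(K,\gamma)$-separated with $\gamma=1/(3A\sqrt L)$, and Theorem 1 applies.

For the converse, Theorem 2 provides a $(3K,2/3)$-separated matrix of the stated size. Let $h\in\ker\Phi$, and let $T$ index its $2K$ largest entries in magnitude. Sample $K$ columns outside $T$ with probabilities proportional to $|h_i|$. As in Step 1 of Theorem 1, some linear combination of such columns approximates $\Phi h_{T^c}$ to within $\|h_{T^c}\|_1/\sqrt K$. Since $\Phi h_T=-\Phi h_{T^c}$, separation applied to the largest entry of $h$ gives

$$\tfrac23\|h\|_\infty\le\|h-h_{2K}\|_1/\sqrt K.$$

Let $\Delta(y)$ minimize $\|z-z_K\|_1$ subject to $\Phi z=y$. Then $h=x-\Delta(\Phi x)$ satisfies $\|h-h_{2K}\|_1\le2\|x-x_K\|_1$, which yields (24) with $A=3$. ■

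## VI. Conclusion

For $N$ polynomial in $K$, we have determined the cost of deterministic filtering, detection, and coefficient estimation up to a factor of order $(\ln\ln(N/K))^3$. These tasks need asymptotically fewer measurements than stable recovery. Nevertheless, they need $K(\ln(N/K))^{1-o(1)}$ measurements. For filtering and detection, this holds even though the interference support is supplied to the processor.

We have not closed the gap between the exponents 1 and 4 in (2), although Proposition 1 suggests that 1 is correct. The constants are large, and the saving in Theorem 2 is asymptotic. Lemma 2 also requires $\Lambda\le\ln M$, so a comparable lower bound for general matrices with superpolynomial $N$ remains open.
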